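\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the null distribution of the zero bias test of normality:\\ a complete expansion, uniform up to large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
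Ebner combined the zero bias transform with the empirical characteristic function to obtain a test statistic $Z_n$ for normality, and showed that $Z_n$ has a limit null distribution. We strengthen this limit theorem to an expansion of $\PP(Z_n>x)$ whose \emph{relative} error is $O(n^{-m})$, for any prescribed $m$, uniformly in $0\le x\le u_0n$. A single formula thus contains the Edgeworth series, the Cram\'er series and the Bahadur--Rao series of a degenerate statistic with unbounded kernel and estimated parameters. It follows that the Kolmogorov distance to the limit is $O(1/n)$, and that limiting $p$-values have vanishing relative error for $x=o(\sqrt n)$. For Gaussian weights both orders are optimal, except possibly for a discrete set of tuning parameters. We also obtain exact Bahadur slopes near the hypothesis. The expansion holds for the Epps--Pulley statistic as well.
\end{abstract}

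\section{Introduction}\label{sec:intro}
Tests of normality are often calibrated by a limit law, and one would like to know how accurate the resulting $p$-values are, in particular the small ones. Let $X_1,X_2,\ldots$ be independent and identically distributed (iid.) real random variables, and let $H_0$ be the hypothesis that their law is normal with unspecified mean and variance. Write $\overline X_n$ for the sample mean, $S_n^2=n^{-1}\sum_{j}(X_j-\overline X_n)^2$, and $Y_j=(X_j-\overline X_n)/S_n$ for the scaled residuals. Starting from the fixed point equation $\varphi'(t)=-t\varphi(t)$ of the zero bias transform, Ebner \cite{E} proposed to reject $H_0$ for large values of
\[
Z_n=n\int_{\R}\Big|\frac1n\sum_{j=1}^n(iY_j+t)\exp(itY_j)\Big|^2w(t)\dd t .
\]
The main result of \cite{E} (Theorem 2.2 and Corollary 2.3 there) gives convergence in distribution of $Z_n$ under $H_0$ to the squared norm $Z_\infty$ of a Gaussian process. Throughout we assume
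\begin{equation}\label{eq:w}
w(t)=w(-t)\ge0,\qquad 0<\int_\R(1+t^6)w(t)\dd t<\infty .
\end{equation}
The sixth moment is not assumed in \cite{E}, although a second moment is needed for $Z_\infty$ to be finite. Condition \eqref{eq:w} covers the weights $w_a(t)=\exp(-at^2)$, $a>0$, with which the test is implemented.

Later work has concentrated on limit laws. A multivariate relative of $Z_n$ is treated in \cite{EHS}. Eigenvalues of limiting covariance operators are approximated in \cite{EJM}. For the test of Epps and Pulley \cite{EP} and its multivariate version they are determined in \cite{EH23,GPT,EEHOR}, and approximate Bahadur slopes are given in \cite{EH21}. On the logarithmic scale, Arcones \cite{A} studied large deviations of the Lilliefors and Cram\'er--von Mises tests of normality. We know of no error bound for the limit theorem of \cite{E}.

The closest quantitative results concern iid.\ summands, without estimated parameters. Expansions with absolute error for quadratic statistics are due to G\"otze \cite{G} and Bentkus and G\"otze \cite{BG}. Osipov studied a Cram\'er series for norms of sums in Hilbert space, see \cite{O} and the references there. For positive definite quadratic forms in a fixed dimension $d\ge5$, Fang, Liu and Shao \cite{FLS} proved that the limit law approximates the probability of exceeding $x$ with relative error $O((1+x^3)/n)$ for $x\le cn^{1/3}$, and that the zone $o(n^{1/3})$ is in general the largest in which this error vanishes.

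We prove an expansion of every order, with relative error, on a range of order $n$. Its first case is
\begin{equation}\label{eq:first}
\PP(Z_n>x)=\PP(Z_\infty>x)\exp\Big\{n\Lambda\Big(\frac xn\Big)+\Lambda_0\Big(\frac xn\Big)\Big\}\Big(1+O\Big(\frac1n\Big)\Big),\qquad 0\le x\le u_0n,
\end{equation}
where the error term is uniform in $x$. The order of the range cannot be improved, since $Z_n/n$ is bounded.

Section \ref{sec:null} states the theorem and its consequences. Section \ref{sec:tilt} describes the statistic under an exponential change of measure, and Section \ref{sec:proof} deduces the theorem. Section \ref{sec:fixed} treats Bahadur slopes, and Section \ref{sec:conc} lists open questions. The lemmas are proved in the Appendix.

\section{Asymptotic null distribution}\label{sec:null}
By affine invariance we take the $X_j$ to have the law $\gamma=N(0,1)$. Let $L^2$ be the real space $L^2(\R,w(t)\dd t)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The latter is extended \emph{bilinearly} to complex functions. As in \cite{E},
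\[
Z_n=\|W_n\|^2,\qquad W_n=\frac1{\sqrt n}\sum_{j=1}^n\xi(Y_j),\qquad \xi(y)(t)=(y+t)\cos ty+(t-y)\sin ty .
\]
Put $q(y)=(q_1(y),q_2(y))=(y,(y^2-1)/\sqrt2)$ and $\eta=\xi-\sum_{i=1}^2q_i\int q_i\xi\dd\gamma$, that is,
\[
\eta(y)(t)=\xi(y)(t)-ye^{-t^2/2}+(y^2-1)te^{-t^2/2}.
\]
The covariance operator $\K$ of $\eta(X_1)$ has the kernel found in \cite{E},
\begin{equation}\label{eq:kernel}
K_Z(s,t)=e^{-(s^2+t^2)/2}\big((1+st)e^{st}-1-2st\big).
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\ldots$ be its positive eigenvalues, with orthonormal eigenfunctions $\psi_j$. Then $Z_\infty=\sum_j\lambda_jN_j^2$ with iid.\ standard normal $N_j$, and the functions $f_j=\lambda_j^{-1/2}\langle\psi_j,\eta(\cdot)\rangle$ are orthonormal in $L^2(\gamma)$. The proof of the theorem uses only the following properties of $\xi$.

\begin{lemma}\label{lem:xi}
\begin{enumerate}
\item[(a)] The map $\xi:\R\to L^2$ is $C^2$, $\|\xi(y)\|+\|\xi'(y)\|\le C(1+|y|)$, and $\int\xi\dd\gamma=0$.
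\item[(b)] For $h\ne0$ the function $\langle h,\xi(\cdot)\rangle$ is not constant. The vectors $\xi'(y)$, $0<y<1$, are linearly independent.
\item[(c)] There is a linear isometric involution $J$ of $L^2$ with $\xi(-y)=J\xi(y)$.
\item[(d)] We have $\lambda_1>\lambda_2>0$ and $J\psi_1=-\psi_1$. In particular, $f_1$ is odd.
\end{enumerate}
\end{lemma}

Define
\begin{equation}\label{eq:beta}
\beta=\frac1{\lambda_1^2}\bigg\{\frac1{24}\Big(\int f_1^4\dd\gamma-3\Big)-\frac18\Big(\int f_1^2q_2\dd\gamma\Big)^2+\frac18\sum_{j\ge2}\frac{\lambda_j}{\lambda_1-\lambda_j}\Big(\int f_1^2f_j\dd\gamma\Big)^2\bigg\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:w}. There are a number $u_0>0$, an analytic function $\Lambda$ and $C^\infty$ functions $\Lambda_0,\Lambda_1,\ldots$ on $[0,u_0]$, and continuous functions $B_1,B_2,\ldots$ on $[0,\infty)$, with
\[
\Lambda(u)=\beta u^2+O(u^3),\qquad\Lambda_0(0)=0,\qquad B_j(x)=O\big(1/(1+x)\big),
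\]
such that the following holds under $H_0$. For every $m\ge1$, as $n\to\infty$,
\begin{equation}\label{eq:main}
\log\frac{\PP(Z_n>x)}{\PP(Z_\infty>x)}=n\Lambda\Big(\frac xn\Big)+\Lambda_0\Big(\frac xn\Big)+\sum_{j=1}^{m-1}\frac{\Lambda_j(x/n)+B_j(x)}{n^j}+O(n^{-m})
\end{equation}
uniformly in $0\le x\le u_0n$. The functions $\Lambda$ and $\Lambda_0$ are given by \eqref{eq:Lambda} and \eqref{eq:Lambda0} below.
\end{theorem}

\begin{corollary}\label{cor:rate}
Under $H_0$ we have $\sup_x|\PP(Z_n\le x)-\PP(Z_\infty\le x)|=O(1/n)$. For each $A>0$,
\[
\frac{\PP(Z_n>x)}{\PP(Z_\infty>x)}=\exp\Big(\frac{\beta x^2}n\Big)\Big(1+O\Big(\frac{1+x}n\Big)\Big)\quad\text{uniformly in }0\le x\le A\sqrt n .
\]
In particular the ratio tends to one for $x=o(\sqrt n)$. If $\beta\ne0$, neither this zone nor the rate $1/n$ can be improved.
\end{corollary}
\begin{proof}
The display is \eqref{eq:main} with $m=1$ and a Taylor expansion. It bounds the difference of the distribution functions by $C(1+x^2)\PP(Z_\infty>x)/n$ for $x\le\sqrt n$, and larger $x$ are covered by monotonicity. At $x=A\sqrt n$ the ratio tends to $\exp(\beta A^2)$. For fixed $x$, the case $m=2$ shows that $n$ times the logarithm of the ratio tends to $\beta x^2+\Lambda_0'(0)x+\Lambda_1(0)+B_1(x)$. If $\beta\ne0$, this is nonzero for large $x$.
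\end{proof}

\begin{proposition}\label{prop:beta}
For $w=w_a$, the coefficient $\beta$ is analytic in $a>0$, and $\lambda_1^2\beta\to3/2$ as $a\to\infty$. Hence its zeros form a bounded set without accumulation point in $(0,\infty)$.
\end{proposition}
\begin{proof}
The operator $T_a$ on $L^2(\gamma)$ with kernel $\langle\eta(y),\eta(y')\rangle$ has the eigenpairs $(\lambda_j,f_j)$. It is analytic in $a$ as a bounded map from $L^2(\gamma)$ to $L^4(\gamma)$. Since $\lambda_1$ is simple, $\lambda_1$ and $f_1=T_af_1/\lambda_1\in L^4(\gamma)$ are locally analytic. The series in \eqref{eq:beta} equals $\int f_1^2\,T_a(\lambda_1-T_a)^{-1}f_1^2\dd\gamma$, with the inverse taken on even functions. Thus $\beta$ is analytic.

With $H_3(y)=y^3-3y$ we have $|\eta(y)(t)+t^2H_3(y)/2|\le C|t|^3(1+y^4)$. Therefore $T_a/\int t^4w_a\dd t\to H_3\otimes H_3/4$ in the same operator norm. It follows that $\lambda_2/\lambda_1\to0$ and, up to sign, $f_1\to H_3/\sqrt6$ in $L^4(\gamma)$. The three terms in braces in \eqref{eq:beta} tend to $90/24$, $-18/8$ and $0$.
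\end{proof}

\begin{corollary}
Under \eqref{eq:w}, Theorem \ref{thm:main} and Corollary \ref{cor:rate} also hold for the Epps--Pulley statistic $n\int|n^{-1}\sum_je^{itY_j}-e^{-t^2/2}|^2w(t)\dd t$, with all quantities computed from $\xi(y)(t)=\cos ty+\sin ty-e^{-t^2/2}$.
\end{corollary}
\begin{proof}
With this $\xi$ the statistic equals $\|W_n\|^2$, and Lemma \ref{lem:xi} is verified for it in Appendix \ref{app:xi}.
\end{proof}

\section{Behaviour under an exponential change of measure}\label{sec:tilt}
We follow the classical plan of tilting to a dominating point, see \cite{BR,N}. Here the summands are dependent, and the tilted law has to be expanded uniformly down to zero tilt.

Let $\BB$ be the complex Hilbert space of locally absolutely continuous functions $g$ with
\[
|g|_*^2=\int_\R(|g(y)|^2+|g'(y)|^2)(1+y^2)^{-2}\dd y<\infty .
\]
Sobolev's inequality gives $|g(y)|\le C|g|_*(1+y^2)$. By Lemma \ref{lem:xi}(a), $\Xi h=\langle h,\xi(\cdot)\rangle$ defines a Hilbert--Schmidt operator $\Xi:L^2\to\BB$. Put
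\[
M(g,\alpha)=\int\exp(g+\alpha\cdot q)\dd\gamma,\qquad\alpha\in\C^2 .
\]
Near the origin of $\BB\times\C^2$ the function $\log M$ is holomorphic. At the origin its $\alpha$-gradient vanishes and its $\alpha$-Hessian is the identity. Hence for small $g$ there is a unique small stationary point $\alpha(g)$, holomorphic in $g$. Let $L(g)=\log M(g,\alpha(g))$.

For real $g$, the measure $\gamma_g=\exp(g+\alpha(g)\cdot q-L(g))\gamma$ is a law with mean $0$ and variance $1$. Differentiation gives $L'(g)[f]=\int f\dd\gamma_g$, and for real $f$ the number $L''(g)[f,f]$ is the squared distance in $L^2(\gamma_g)$ from $f$ to the span of $1,q_1,q_2$. Part (a) of the next lemma is a form of Bartlett's formula \cite{Ba}.

\begin{lemma}\label{lem:laplace}
\begin{enumerate}
\item[(a)] If $g$ is continuous and $\Re(g+\alpha\cdot q)(y)\le(1+y^2)/4$ for all $y$, then $\int_{\R^2}|M(g,\alpha+i\omega)|^6\dd\omega\le C$ with an absolute constant $C$, and for $n\ge6$
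\[
\E\exp\sum_{j=1}^ng(Y_j)=\int_{\R^2}M(g,\alpha+i\omega)^n\dd\omega\Big/\int_{\R^2}M(0,i\omega)^n\dd\omega .
\]
The denominator is asymptotically equivalent to $2\pi/n$.
\item[(b)] On a fixed ball around $0$ in $\BB$ there are bounded holomorphic functions $A_0,A_1,\ldots$ such that for every $m$, uniformly on the ball,
\[
\E\exp\sum_{j=1}^ng(Y_j)=\exp\Big\{nL(g)+\sum_{j=0}^{m-1}n^{-j}A_j(g)+O(n^{-m})\Big\}.
\]
The functions $L$ and $A_j$ are invariant under $g\mapsto g(-\,\cdot)$. For real $g$ they are real, and $A_0(g)=-\frac12\log\det\operatorname{Cov}_{\gamma_g}(q)$.
\end{enumerate}
\end{lemma}

The function $\ell=L\circ\Xi$ satisfies $\nabla\ell(0)=0$, $\nabla^2\ell(0)=\K$ and $\ell\circ J=\ell$. Put $\theta_0=1/(2\lambda_1)$.

\begin{lemma}\label{lem:saddle}
For small real $\eps$ there are a unit vector $\psi=\psi(\eps)\in L^2$ and a number $\theta=\theta(\eps)$, analytic in $\eps$, with $\psi(0)=\psi_1$, $\theta(0)=\theta_0$ and
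\[
\nabla\ell(h_\eps)=\eps\psi,\qquad\text{where }h_\eps=2\theta\eps\psi .
\]
Moreover $\theta$ is even, $\psi(-\eps)=-J\psi(\eps)$, and
\begin{equation}\label{eq:Lambda}
\Lambda(\eps^2)=\ell(h_\eps)-(2\theta-\theta_0)\eps^2
\end{equation}
defines an analytic function with $\Lambda(u)=\beta u^2+O(u^3)$.
\end{lemma}

Write $g_\eps=\Xi h_\eps$, $\gamma_\eps=\gamma_{g_\eps}$ and $\Sigma=\nabla^2\ell(h_\eps)$. Let $P$ be the orthogonal projection onto $\psi^\perp$, and put
\[
D=P\Sigma P,\qquad\sigma(z)=\langle\psi,\Sigma\psi\rangle+2z\langle P\Sigma\psi,(1-2zD)^{-1}P\Sigma\psi\rangle .
\]
Since $\Xi$ is Hilbert--Schmidt, $\Sigma$ and $D$ are analytic in $\eps$ in trace norm. At $\eps=0$ we have $\|D\|=\lambda_2$ and $\sigma\equiv\lambda_1$. The second function in Theorem \ref{thm:main} is
\begin{equation}\label{eq:Lambda0}
\Lambda_0(\eps^2)=-\frac12\log\bigg(\det\operatorname{Cov}_{\gamma_\eps}(q)\;\frac{4\lambda_1\theta^2\sigma(\theta)\det(1-2\theta D)}{\prod_{j\ge2}(1-\lambda_j/\lambda_1)}\bigg).
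\end{equation}

By Lemma \ref{lem:xi}(d) we can fix $\theta_1,\theta_2$ with
\begin{equation}\label{eq:thetas}
0<\theta_1<\theta_0<\theta_2<1/(2\lambda_2),\qquad\theta_1+\theta_2>2\theta_0 .
\end{equation}
From now on $|\eps|\le\eps_0$, where $\eps_0>0$ is reduced finitely many times and does not depend on the order of any expansion. In particular, \eqref{eq:thetas} holds with $\theta(\eps)$ in place of $\theta_0$, and $2\theta_2\|D\|$ and $2\theta_1\sigma(\theta_2)$ stay below a constant smaller than $1$. Constants $c,C>0$ and $O$-terms may depend on $w$ and on such orders, but not on $n$, $\eps$ or $x$. The sample size is large, and $\nu=n^{-1/2}$.

Let $\Q$ be the probability measure whose $\PP$-density is proportional to $\exp\sum_jg_\eps(Y_j)=\exp(\sqrt n\langle h_\eps,W_n\rangle)$. Put
\[
V=W_n-\sqrt n\,\eps\psi,\qquad U=\langle V,\psi\rangle,\qquad R=\|PV\|^2 .
\]
Then $Z_n=(\sqrt n\,\eps+U)^2+R$ and $\|V\|^2=U^2+R$. Also $\|V\|\le C\sqrt n$, because $\sum_jY_j^2=n$.

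\begin{lemma}\label{lem:exp}
There is $\delta>0$ such that $\E_\Q\big[e^{\theta_1U^2+\theta_2R}\one\{\|V\|\le\delta\sqrt n\}\big]\le C$. Moreover $\E_\Q e^{c\|V\|^2}\le C$.
\end{lemma}

\begin{lemma}\label{lem:edge}
There are real $C^\infty$ functions $p_k(\eps;v,r)$, $k\ge0$, vanishing for $r<0$, with the following properties.
\begin{enumerate}
\item[(a)] Each $p_k$, and each of its partial derivatives in $(\eps,v,r)$, is $O(e^{-\theta_1v^2-\theta_2r})$. At $\eps=0$ this holds with any $\theta_1<\theta_0$. Further,
\begin{gather}
p_k(-\eps;v,r)=p_k(\eps;-v,r)=(-1)^kp_k(\eps;v,r),\label{eq:parity}\\
\int_0^\infty e^{\theta r}p_0(\eps;0,r)\dd r=\big(2\pi\sigma(\theta)\det(1-2\theta D)\big)^{-1/2},\label{eq:p0}
\end{gather}
and $p_0(0;\cdot,\cdot)$ is the density of $(\sqrt{\lambda_1}N_1,\sum_{j\ge2}\lambda_jN_j^2)$.
\item[(b)] For every $K>0$ and all sufficiently large $m$, uniformly over convex sets $E\subset\R^2$,
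\[
\Q\big((U,R)\in E\big)=\sum_{k<m}\nu^k\int_Ep_k(\eps;v,r)\dd v\dd r+O(n^{-K}).
\]
\end{enumerate}
\end{lemma}

\section{Approximation of the tail probabilities}\label{sec:proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $u_0=\eps_0^2$ and fix $m$. Steps 1--3 treat thresholds above a multiple of $\log n$. Step 4 treats smaller thresholds and joins the two ranges.

\emph{Step 1: localization.} Let $0<x\le u_0n$ and $\eps=\sqrt{x/n}$. Let $\iota$ equal $1$, $1/2$ or $0$ according as $\langle W_n,\psi_1\rangle$ is positive, zero or negative. As $JW_n$ has the law of $W_n$ and $J\psi_1=-\psi_1$, we have $\PP(Z_n>x)=2\E[\iota\one\{Z_n>x\}]$. Lemma \ref{lem:laplace}(b) and \eqref{eq:Lambda} give
\begin{equation}\label{eq:change}
\PP(Z_n>x)=2\exp\Big\{n\Lambda(\eps^2)-\theta_0x+\sum_{j<m}\frac{A_j(g_\eps)}{n^j}+O(n^{-m})\Big\}\,\E_\Q\big[e^{-2\theta\sqrt xU}\iota\one\{Z_n>x\}\big].
\end{equation}
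Note that $Z_n>x$ means $-2\sqrt xU<U^2+R$. We claim that, for some $\kappa\in(0,\theta_1)$,
\begin{equation}\label{eq:loc}
-2\theta\sqrt x\,U\le\theta_1U^2+\theta_2R-\kappa(U^2+R)\qquad\text{on }\{\iota>0,\ Z_n>x\}.
\end{equation}
This is clear if $U\ge0$. If $-\sqrt x\le U<0$, then $R>2\sqrt x|U|-U^2\ge U^2$. If $U<-\sqrt x$, then $\langle W_n,\psi_1\rangle\ge0$ and $\|\psi-\psi_1\|\le C\eps$ imply $|\sqrt x+U|\le C\eps\sqrt R$. Hence $x<Z_n\le(1+C\eps^2)R$. In both cases with $U<0$ we get $U^2\le(1+C\eps)R$. By \eqref{eq:thetas}, $(\theta_2-\theta)R-(\theta-\theta_1)U^2\ge\kappa(U^2+R)$ for small $\eps_0$ and $\kappa$, which proves \eqref{eq:loc}. The first two cases also prove the inequality with $(U,R)$ replaced by any point of
\[
E_x=\{(v,r):v>-\sqrt x,\ r\ge0,\ 2\sqrt xv+v^2+r>0\}.
\]

Let $K=(m+2)/\kappa$ and suppose $x\ge4K\log n$. By Lemma \ref{lem:exp}, the event $\|V\|>\delta\sqrt n$ contributes at most $Ce^{C\eps n-cn}$ to the expectation in \eqref{eq:change}, which is exponentially small if $\eps_0$ is small. By \eqref{eq:loc} and the same lemma, the rest of the event $\|V\|^2>K\log n$ contributes $O(n^{-m-2})$.

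If $\|V\|^2\le K\log n$, then $\|V\|\le\sqrt x/2$ and so $\iota=1$. The remaining integrand is the function $e^{-2\theta\sqrt xv}$ restricted to $E_x\cap\{v^2+r\le K\log n\}$. It is bounded by $n^{\theta_2K}$, and each of its upper level sets is the difference of two nested convex sets. We integrate Lemma \ref{lem:edge}(b) over the levels, with error exponent $m+2+\theta_2K$. Then we remove the restriction $v^2+r\le K\log n$, at a cost of $O(n^{-m-1})$, by \eqref{eq:loc} and Lemma \ref{lem:edge}(a). With
\[
\Gamma_k(\eps,x)=\sqrt x\int_{E_x}e^{-2\theta\sqrt xv}p_k(\eps;v,r)\dd v\dd r
\]
this gives
\begin{equation}\label{eq:Gsum}
\sqrt x\,\E_\Q\big[e^{-2\theta\sqrt xU}\iota\one\{Z_n>x\}\big]=\sum_{k<2m}\nu^k\Gamma_k(\eps,x)+O(n^{-m}).
\end{equation}
Terms with $k\ge2m$ have been absorbed in the remainder, since Step 2 shows $\Gamma_k=O(1)$. Shifting the variable $\sqrt{\lambda_1}N_1$ by $\sqrt x$ gives the exact identity
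\begin{equation}\label{eq:limit}
\PP(Z_\infty>x)=2x^{-1/2}e^{-\theta_0x}\,\Gamma_0(0,x).
\end{equation}

\emph{Step 2: the integrals $\Gamma_k$.} Regard $\eps\in[-\eps_0,\eps_0]$ and $x\ge1$ as independent variables. Let $\bar p_k(\eps;v,r)=\int_r^\infty p_k(\eps;v,r')\dd r'$. This function and all its derivatives are $O(e^{-\theta_1v^2-\theta_2\max(r,0)})$, and
\[
\Gamma_k(\eps,x)=\int_{-x}^\infty e^{-2\theta t}\,\bar p_k\Big(\eps;\frac t{\sqrt x},-2t-\frac{t^2}x\Big)\dd t .
\]
For $-x<t<0$ the resulting exponent is
\[
2(\theta-\theta_2)|t|+(\theta_2-\theta_1)t^2/x\le(2\theta-\theta_1-\theta_2)|t| .
\]
So the integrand and each of its $\eps$-derivatives are $O(e^{-c|t|})$ on the whole domain, and $|t|>\sqrt x$ contributes $O(e^{-c\sqrt x})$.

For $|t|\le\sqrt x$ apply Taylor's formula at $v=0$ to $v\mapsto e^{-2\theta t}\bar p_k(\eps;v,-2t-v^2)$, and evaluate at $v=t/\sqrt x$. All $(\eps,v)$-derivatives of this function are $O(e^{-c|t|})$ for $|v|\le1$, and by \eqref{eq:parity} it has the parity of $k$ in $v$. Consequently $(\eps/\sqrt x)^k\Gamma_k(\eps,x)$ has an asymptotic expansion in nonnegative \emph{integer} powers of $1/x$, which may be differentiated in $\eps$ any number of times. By \eqref{eq:parity} it is also even in $\eps$. Its limit as $x\to\infty$ is $0$ for $k\ge1$. For $k=0$, by Fubini's theorem and \eqref{eq:p0}, the limit is
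\begin{equation}\label{eq:Ginf}
\int_\R e^{-2\theta t}\bar p_0(\eps;0,-2t)\dd t=\frac1{2\theta}\big(2\pi\sigma(\theta)\det(1-2\theta D)\big)^{-1/2}>0 .
\end{equation}

\emph{Step 3: separating the two scales.} For large $x$ put
\[
F(\eps,x)=\sum_{j<m}\Big(\frac{\eps^2}x\Big)^jA_j(g_\eps)+\log\sum_{k<2m}\Big(\frac\eps{\sqrt x}\Big)^k\Gamma_k(\eps,x)-\log\Gamma_0(0,x).
\]
By \eqref{eq:change}, \eqref{eq:Gsum} and \eqref{eq:limit}, the left side of \eqref{eq:main} equals $n\Lambda(x/n)+F(\sqrt{x/n},x)+O(n^{-m})$ for $4K\log n\le x\le u_0n$.

The function $F$ is even in $\eps$, and $F(0,x)=0$. A smooth even function of $\eps$ is a smooth function of $u=\eps^2$. So Step 2 gives
\[
F(\eps,x)=\sum_{j<m}F_j(u)x^{-j}+\mathcal R(\eps,x),
\]
where the $F_j$ are smooth, and $\mathcal R$ is even in $\eps$ and is $O(x^{-m})$ together with each of its $\eps$-derivatives. By \eqref{eq:Ginf}, $F_0$ is the function $\Lambda_0$ of \eqref{eq:Lambda0}. Taylor's formula yields
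\[
F_j(u)=\sum_{l<j}c_{jl}u^l+u^j\Lambda_j(u),\qquad\mathcal R(\eps,x)=\sum_{l<m}r_l(x)u^l+O(u^mx^{-m}),
\]
with $r_l(x)=O(x^{-m})$. The first identity defines the smooth functions $\Lambda_j$.

Now insert $u=x/n$. Each of the terms $c_{jl}u^lx^{-j}$ and $r_l(x)u^l$ becomes $n^{-l}$ times a function of $x$ that is $O(1/x)$. The terms with $l=0$ add up to $F(0,x)-F_0(0)=0$. Define
\[
T_n(x)=\log\frac{\PP(Z_n>x)}{\PP(Z_\infty>x)}-n\Lambda(x/n)-\sum_{j=0}^{m-1}n^{-j}\Lambda_j(x/n).
\]
We have shown that there are functions $B_j^*(x)=O(1/x)$ with
\begin{equation}\label{eq:upper}
T_n(x)=\sum_{j=1}^{m-1}n^{-j}B_j^*(x)+O(n^{-m}),\qquad4K\log n\le x\le u_0n .
\end{equation}

\emph{Step 4: small thresholds and matching.} Let $0\le x\le8K\log n$. Apply Lemma \ref{lem:edge}(b) with $\eps=0$, so that $\Q=\PP$, to $\R^2$ and to the convex set $\{v^2+r\le x\}$. This expands $\PP(Z_n>x)$ up to any power of $1/n$, with coefficients $\int_{v^2+r>x}p_k(0;v,r)\dd v\dd r$. These vanish for odd $k$, by \eqref{eq:parity}, and they are $O(e^{-\vartheta x})$ for every $\vartheta<\theta_0$. On the other hand,
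\[
\PP(Z_\infty>x)\ge\PP(\lambda_1N_1^2>x)\ge c(1+x)^{-1/2}e^{-\theta_0x}.
\]
On the present range this is at least a fixed power of $1/n$, and each coefficient divided by $\PP(Z_\infty>x)$ is at most $n^{o(1)}$ in modulus. We may therefore divide and expand the logarithm. Expanding also $\Lambda$ and the $\Lambda_j$ at $0$, we obtain continuous functions $B_1,\ldots,B_m$ on $[0,\infty)$ with
\begin{equation}\label{eq:lower}
T_n(x)=\sum_{j=1}^{m}n^{-j}B_j(x)+O(n^{-m}),\qquad0\le x\le8K\log n .
\end{equation}

For large $x$ let $N=\lceil e^{x/(6K)}\rceil$. Both \eqref{eq:upper} and \eqref{eq:lower} apply to $n=N,2N,\ldots,mN$. Subtract them and invert the Vandermonde matrix $(l^{-j})_{1\le l,j\le m}$. With $B_m^*=0$, this gives
\[
B_j(x)-B_j^*(x)=O(N^{j-m}),\qquad1\le j\le m .
\]
Thus $B_j(x)=O(1/(1+x))$ for $j<m$, and $B_m$ is bounded. So \eqref{eq:lower} is \eqref{eq:main} for $x\le8K\log n$. If $x>8K\log n$, then $n\le N$, and replacing $B_j^*$ by $B_j$ in \eqref{eq:upper} costs $O(n^{-j}N^{j-m})=O(n^{-m})$. This proves \eqref{eq:main}.

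Finally, the coefficients do not depend on $m$. Suppose two such expansions agree before order $j$. The differences of their $j$th coefficients then satisfy $\widetilde\Lambda_j(x/n)+\widetilde B_j(x)=O(1/n)$. Taking $x=un$ gives $\widetilde\Lambda_j=0$, and then a fixed $x$ gives $\widetilde B_j=0$.
\end{proof}

\section{Behaviour under fixed alternatives}\label{sec:fixed}
The last section of \cite{E} raises the question of approximate Bahadur efficiency, which refers to $p$-values computed from $Z_\infty$. Theorem \ref{thm:main} gives access to the exact $p$-values. Put
\[
I(u)=\frac u{2\lambda_1}-\Lambda(u),\qquad C_0=\Big(\frac{2\lambda_1}\pi\Big)^{1/2}\prod_{j\ge2}\Big(1-\frac{\lambda_j}{\lambda_1}\Big)^{-1/2}.
\]

\begin{corollary}
Under $H_0$, for fixed $u\in(0,u_0]$,
\[
\PP(Z_n>un)=\frac{C_0\,e^{\Lambda_0(u)}}{\sqrt{un}}\,e^{-nI(u)}\big(1+O(1/n)\big).
\]
Suppose instead that $X_1$ has an arbitrary law with mean $0$ and variance $1$, and that $\Delta=\|\E\xi(X_1)\|^2\in(0,u_0)$. Then the exact $p$-value $\pi_n$ of the test satisfies
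\[
-\frac2n\log\pi_n\longrightarrow2I(\Delta)=\frac\Delta{\lambda_1}-2\beta\Delta^2+O(\Delta^3)\qquad\text{almost surely.}
\]
\end{corollary}
\begin{proof}
By \eqref{eq:limit} and Step 2, $\PP(Z_\infty>x)=C_0x^{-1/2}e^{-\theta_0x}(1+O(1/x))$. Together with \eqref{eq:first} this gives the first claim, locally uniformly in $u$. Under the alternative, $n^{-1}\sum_j(Y_j-X_j)^2\to0$ almost surely. We have $\|\xi(y)-\xi(y')\|\le C(1+|y|+|y'|)|y-y'|$, so the Cauchy--Schwarz inequality and the strong law in $L^2$ give $Z_n/n\to\Delta$ almost surely. The second claim follows.
\end{proof}

\section{Conclusions}\label{sec:conc}
The null distribution of $Z_n$ has one expansion that is valid, in relative terms and to every order, from the centre of the distribution to exponentially small probabilities. The limit law itself is accurate in the zone $o(n^{1/2})$, rather than the general $o(n^{1/3})$, because the positivity of the kernel \eqref{eq:kernel} forces $f_1$ to be odd for every weight.

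We have not made $u_0$ or the constants in the remainders explicit, and we make no claim for $x>u_0n$. In particular, exact Bahadur slopes for distant alternatives remain open. So does the multivariate case, in which rotation invariance can make the largest eigenvalue multiple.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:xi}}\label{app:xi}
With $c_t(y)=\cos ty-\sin ty$ we have $\xi(y)(t)=yc_t(y)-c_t'(y)$. Its $y$-derivatives of order at most two are bounded by $C(1+|y|)(1+|t|^3)$. Together with \eqref{eq:w} and Stein's identity this gives (a).

Next, $\langle h,\xi(y)\rangle=yf(y)-f'(y)$ with the bounded function $f(y)=\int c_t(y)h(t)w(t)\dd t$. If this expression is constant, it is zero by (a). Then $f$ is a multiple of $e^{y^2/2}$, so $f=0$, and $hw=0$ by Fourier uniqueness. Further, $\xi'(y)$ is a nonzero exponential polynomial in $t$ with frequencies $\pm y$. A nontrivial combination of such functions, for distinct $y>0$, has only isolated zeros. This proves (b). Part (c) holds with $Jh(t)=-h(-t)$.

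By (b), the covariance operator of $\xi(X_1)$ is injective on an infinite-dimensional space. It differs from $\K$ by an operator of rank at most two, so $\K$ has infinite rank. For $u\ne0$,
\[
(1+u)e^u-1-2u=(e^u-1-u)+u(e^u-1)>0 .
\]
Hence $K_Z>0$ almost everywhere, and the Perron--Frobenius--Jentzsch argument applies. Indeed, $\langle|h|,\K|h|\rangle>\langle h,\K h\rangle$ unless $h$ has constant sign. So every eigenfunction for $\lambda_1$ has constant sign and, by the eigenvalue equation, is nonzero almost everywhere. No two such functions are orthogonal, so $\lambda_1$ is simple. As $K_Z(-s,-t)=K_Z(s,t)$, the function $\psi_1$ is even. This proves (d).

For the Epps--Pulley map, (a) is immediate. Part (b) follows as above, with the Riemann--Lebesgue lemma excluding a nonzero constant transform, and (c) holds with $Jh(t)=h(-t)$. The kernel of $\K$ is now $e^{-(s^2+t^2)/2}(e^{st}-1-st-s^2t^2/2)$, which has the sign of $st$. Conjugating by $\operatorname{sgn}t$ and repeating the argument shows that $\lambda_1$ is simple and $\psi_1$ is odd. For this kernel, a stronger conclusion is obtained by a signed total positivity argument in \cite{GPT}.\qed

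\subsection{Proof of Lemma \ref{lem:laplace}}
(a) Let $\mathbf q=\sum_jq(X_j)$. The function $M(g,\alpha+i\omega)^n$ is the Fourier transform of the complex measure
\[
E\mapsto\E\Big[\one\{\mathbf q\in E\}\exp\sum_j(g+\alpha\cdot q)(X_j)\Big].
\]
Polar coordinates in the plane orthogonal to $(1,1,1)$ show that the image of Lebesgue measure on $\R^3$ under $(\sum y_j,\sum y_j^2)$ has a bounded density. For $n=3$ our measure therefore has a density with uniformly bounded supremum and $L^1$ norms. Plancherel's theorem gives the bound on the sixth power, and Fourier inversion applies for $n\ge6$.

The vector $Y=(Y_1,\ldots,Y_n)$ is independent of $(\overline X_n,S_n)$. Moreover $\mathbf q$ is a diffeomorphic function of $(\overline X_n,S_n)$ that vanishes at $(0,1)$. Since $X_j=\overline X_n+S_nY_j$, the density of our measure at $0$ is the density of $\mathbf q$ at $0$ times $\E\exp\sum_jg(Y_j)$. This is the stated formula. The local limit theorem gives the asymptotics of the denominator, and it shows that $\mathbf q$ has density at least $c/n$ on the unit disc.

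(b) Take $\alpha=\alpha(g)$, and let $\mathcal H(g)$ be the $\alpha$-Hessian of $\log M$ there. For a small ball and a small $\omega_0>0$, stationarity gives
\[
|M(g,\alpha+i\omega)/M(g,\alpha)|\le e^{-|\omega|^2/4},\qquad|\omega|\le\omega_0 .
\]
We have $\sup_{|\omega|\ge\omega_0}|M(0,i\omega)|<1$, because the cube of this function is the Fourier transform of a density. Also $M(g,\alpha(g)+i\omega)\to M(0,i\omega)$ uniformly in $\omega$ as $g\to0$. On a smaller ball the ratio is thus at most $1-c$ for $|\omega|\ge\omega_0$, and by (a) this region is exponentially negligible. On $|\omega|\le\omega_0$, rescale $\omega$ by $\sqrt n$ and expand. Odd terms integrate to zero, and Laplace's method gives, uniformly in $g$,
\[
\int M(g,\alpha+i\omega)^n\dd\omega=\frac{2\pi}n\,\frac{e^{nL(g)}}{\sqrt{\det\mathcal H(g)}}\Big(1+\sum_{j=1}^{m-1}\frac{a_j(g)}{n^j}+O(n^{-m})\Big).
\]
The $a_j$ are polynomials in the entries of $\mathcal H(g)^{-1}$ and in $\alpha$-derivatives of $\log M$. Divide by the case $g=0$ and expand the logarithm. For real $g$ we have $\mathcal H(g)=\operatorname{Cov}_{\gamma_g}(q)$. The invariance holds because $-Y$ has the law of $Y$.\qed

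\subsection{Proof of Lemma \ref{lem:saddle}}
The map $(\eps,\psi,\theta)\mapsto(\eps^{-1}\nabla\ell(2\theta\eps\psi)-\psi,\|\psi\|^2-1)$ extends analytically to $\eps=0$ and vanishes at $(0,\psi_1,\theta_0)$. Its derivative in $(\psi,\theta)$ there is
\[
(h,\vartheta)\mapsto\big((\K/\lambda_1-1)h+2\lambda_1\vartheta\psi_1,\ 2\langle\psi_1,h\rangle\big),
\]
which is invertible since $\lambda_1$ is simple. The implicit function theorem gives $\psi$ and $\theta$. If $(\psi,\theta)$ is the solution at $\eps$, then $(-J\psi,\theta)$ is a solution at $-\eps$, and local uniqueness gives the symmetries. The right side of \eqref{eq:Lambda} is thus even and analytic, and differentiation yields $\Lambda'(\eps^2)=\theta_0-\theta(\eps)$.

Write $\eta_h=\langle h,\eta(\cdot)\rangle$. After a shift of $\alpha$, $\ell(h)$ is the stationary value of $\log\int e^{\eta_h+\alpha\cdot q}\dd\gamma$. As $\eta_h$ is orthogonal to $1,q_1,q_2$, the stationary point is $-\frac12\int\eta_h^2q\dd\gamma+O(\|h\|^3)$. Hence
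\begin{gather*}
\ell(h)=\frac12\langle h,\K h\rangle+\frac16\int\eta_h^3\dd\gamma+\ell_4(h)+O(\|h\|^5),\\
\ell_4(h)=\frac1{24}\Big(\int\eta_h^4\dd\gamma-3\langle h,\K h\rangle^2\Big)-\frac18\Big|\int\eta_h^2q\dd\gamma\Big|^2 .
\end{gather*}
Use $s=\langle h_\eps,\psi_1\rangle=\eps/\lambda_1+O(\eps^3)$ as a parameter. Write $h_\eps=s\psi_1+s^2\tilde h+O(s^3)$ with $\tilde h\perp\psi_1$, and $1/(2\theta)=\lambda_1+ds^2+O(s^4)$. The vector $\chi=\lambda_1\int f_1^2\eta\dd\gamma$ is orthogonal to the null space of $\K$, and to $\psi_1$ since $f_1$ is odd. In the equation $\nabla\ell(h_\eps)=h_\eps/(2\theta)$, the terms of order $s^2$ give $(\lambda_1-\K)\tilde h=\chi/2$. The $\psi_1$-components of order $s^3$ give
\[
d=\langle\chi,\tilde h\rangle+4\ell_4(\psi_1)=4\lambda_1^4\beta,
\]
where we used $\langle\chi,\psi_j\rangle=\lambda_1\sqrt{\lambda_j}\int f_1^2f_j\dd\gamma$. Thus $\Lambda'(u)=2\beta u+O(u^2)$.\qed

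\subsection{Proof of Lemma \ref{lem:exp}}
We begin with two tools that are also used later. For $g\in\BB$ put
\[
V(g)=\nu\sum_{j=1}^n\Big(g(Y_j)-\int g\dd\gamma_\eps\Big),\qquad\mathcal C(g)=L''(g_\eps)[g,g].
\]
Then $V(\Xi h)=\langle h,V\rangle$ and $\mathcal C(\Xi h)=\langle h,\Sigma h\rangle$. For $\nu|g|_*\le c$, Lemma \ref{lem:laplace}(b) gives $\E_\Q e^{V(g)}=\exp\{\mathcal C(g)/2+\mathcal E(\nu,g)+O(n^{-m})\}$, where
\[
\mathcal E(\nu,g)=\frac{L(g_\eps+\nu g)-L(g_\eps)-\nu L'(g_\eps)[g]}{\nu^2}-\frac{\mathcal C(g)}2+\sum_{j<m}\nu^{2j}\big(A_j(g_\eps+\nu g)-A_j(g_\eps)\big).
\]
As a function of a complex variable $\nu$ this is holomorphic and $O(1+|\nu||g|_*^3)$. Using also Cauchy's estimates for $e^{\mathcal E}$ on $|\nu|\le c(1+|g|_*)^{-3}$, we get
\begin{align}
|\E_\Q e^{V(g)}|&\le C\exp\big(\tfrac12\Re\mathcal C(g)+C\nu|g|_*^3\big),&&|g|_*\le c\sqrt n,\label{eq:mgf1}\\
\E_\Q e^{V(g)}&=e^{\mathcal C(g)/2}\Big(\sum_{k<m}\nu^k\Pi_k(\eps;g)+O\big(\nu^m(1+|g|_*)^{3m}\big)\Big),&&|g|_*\le n^{1/7}.\label{eq:mgf2}
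\end{align}
Here $\Pi_0=1$, and $\Pi_k(\eps;\cdot)$ is a continuous polynomial on $\BB$ with coefficients analytic in $\eps$. Since $\mathcal E(-\nu,-g)=\mathcal E(\nu,g)$ and $g_{-\eps}=g_\eps(-\,\cdot)$,
\begin{equation}\label{eq:Pi}
\Pi_k(\eps;-g)=(-1)^k\Pi_k(\eps;g),\qquad\Pi_k(-\eps;g(-\,\cdot))=\Pi_k(\eps;g).
\end{equation}

The second tool is Gaussian linearization of squares; a truncated version like the one below is used in \cite{FLS}. Let $G$ be a standard cylindrical Gaussian vector in $L^2$, independent of the sample. For a bounded operator $T$, the Hilbert--Schmidt property makes $\Xi TG$ a Gaussian element of $\BB$, and $\PP(|\Xi TG|_*>t)\le Ce^{-ct^2}$ uniformly for bounded $\|T\|$. For self-adjoint $T$ we have $V(\Xi TG)=\langle TV,G\rangle$.

Now take $T=\sqrt{2\theta_1}(1-P)+\sqrt{2\theta_2}P$, so that $\|TV\|^2/2=\theta_1U^2+\theta_2R$. At $\eps=0$ we have $\|T\Sigma T\|=\max(2\theta_1\lambda_1,2\theta_2\lambda_2)<1$, so $\|T\Sigma T\|\le1-c$ for small $\eps_0$. For $h\in L^2$ and small $\delta'>0$ let
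\[
\Psi(h)=\E_G\big[e^{\langle Th,G\rangle}\one\{|\Xi TG|_*\le\delta'\sqrt n\}\big]=e^{\|Th\|^2/2}\,\PP\big(|\Xi T(G+Th)|_*\le\delta'\sqrt n\big).
\]
By \eqref{eq:mgf1},
\[
\E_\Q\Psi(V)\le C\det\big(1-T\Sigma T-C\delta'T\Xi^*\Xi T\big)^{-1/2}\le C .
\]
If $\delta$ is small compared with $\delta'$, then $\Psi(h)\ge\frac12e^{\|Th\|^2/2}$ for $\|h\|\le\delta\sqrt n$. This proves the first bound. The function $\Psi$ is even and convex, hence nondecreasing along rays from $0$. So $\Psi(h)\ge\frac12e^{\theta_1\delta^2n}$ for $\|h\|>\delta\sqrt n$, and $\Q(\|V\|>\delta\sqrt n)\le Ce^{-\theta_1\delta^2n}$. As $\|V\|^2\le Cn$, the second bound follows.\qed

\subsection{Proof of Lemma \ref{lem:edge}(a)}
For $b\in\C$ and $\Re z\le\theta_2$ the operator $(1-2zD)^{-1}$ is uniformly bounded. Put
\begin{equation}\label{eq:mu}
\mu=b(1-2zD)^{-1}P\Sigma\psi,\qquad\zeta=b\psi+2z\mu,
\end{equation}
and
\[
\hat p_k(\eps;b,z)=\frac{e^{b^2\sigma(z)/2}}{\det(1-2zD)^{1/2}}\;\E_G\,\Pi_k\Big(\eps;\Xi\big(\zeta+\sqrt{2z}(1-2zD)^{-1/2}PG\big)\Big).
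\]
By Wick's formula, the expectation is a finite sum of contractions of bounded multilinear forms with $\Xi\zeta$ and with the trace class operator $2z\Xi(1-2zD)^{-1}P\Xi^*$. It is therefore holomorphic in $(b,z)$, and it grows at most polynomially in $(b,z)$, as does each of its $\eps$-derivatives. The $\eps$-derivatives of $\sigma(z)$ and of $\log\det(1-2zD)$ also grow at most polynomially.

By Lemma \ref{lem:xi}(b), the covariance operator of $\xi$ under $\gamma_\eps$ is injective. It differs from $D$ by a finite rank operator, so $D$ has infinitely many positive eigenvalues $d_1\ge d_2\ge\ldots$. By continuity each $d_j$ is bounded below on $[-\eps_0,\eps_0]$. We have $|1-2zd_j|\ge c(1+|z|d_j)$ and $|1-2zd_j|\ge1-2\theta_2d_j$. Using the first bound for finitely many $j$ and the second for the rest shows that $|\det(1-2zD)|^{-1/2}$ decays faster than any power of $|z|$. Hence for all $j,k$ there is $l$ such that for every $N$
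\begin{equation}\label{eq:phat}
|\partial_\eps^j\hat p_k(\eps;b,z)|\le C(1+|b|)^l(1+|z|)^{-N}\,|e^{b^2\sigma(z)/2}| .
\end{equation}

The resolvent identity gives $\sigma(z)=\langle\Sigma^{1/2}\psi,(1-2z\Sigma^{1/2}P\Sigma^{1/2})^{-1}\Sigma^{1/2}\psi\rangle$. So $\sigma(z)$ is the integral of $1/(1-2z\lambda)$ against a positive measure on $[0,\|D\|]$ of mass $\langle\psi,\Sigma\psi\rangle\ge c$. For $b=b_0+i\tau$ and $\Re\omega>0$,
\[
\Re\frac{b^2}\omega=\frac{b_0^2}{\Re\omega}-\frac{\Re\omega}{|\omega|^2}\Big(\tau-b_0\frac{\Im\omega}{\Re\omega}\Big)^2 .
\]
With $\omega=1-2z\lambda$ we obtain
\begin{equation}\label{eq:sigma}
\Re\big(b^2\sigma(z)\big)\le b_0^2\sigma(\theta_2)-c\,\frac{(|\tau|-C|b_0||z|)_+^2}{(1+|z|)^2}.
\end{equation}
For $b=b_0+i\tau$ and $z=z_0+is$ define
\[
p_k(\eps;v,r)=\frac1{4\pi^2}\iint e^{-bv-zr}\hat p_k(\eps;b,z)\dd\tau\dd s .
\]
By \eqref{eq:phat}, \eqref{eq:sigma} and Cauchy's theorem, this does not depend on $b_0\in\R$ or $z_0\le\theta_2$. The same bounds show that $p_k$ and each of its derivatives are at most
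\[
C(1+|b_0|)^{C}\exp\big(b_0^2\sigma(\theta_2)/2-b_0v-z_0r\big)
\]
in modulus, uniformly in $b_0$ and $z_0$. Letting $z_0\to-\infty$ gives $p_k=0$ for $r<0$. The choice $z_0=\theta_2$, $b_0=v/\sigma(\theta_2)$ gives the stated decay, because $1/(2\sigma(\theta_2))$ exceeds $\theta_1$ and equals $\theta_0$ at $\eps=0$.

Replacing $\eps$ by $-\eps$ replaces $\psi,P,\Sigma$ by $-J\psi,JPJ,J\Sigma J$. Since $JG$ and $-G$ have the law of $G$, \eqref{eq:Pi} yields $\hat p_k(-\eps;b,z)=\hat p_k(\eps;-b,z)=(-1)^k\hat p_k(\eps;b,z)$, which is \eqref{eq:parity}. The left side of \eqref{eq:p0} is the Gaussian integral $(2\pi)^{-1}\int\hat p_0(\eps;i\tau,\theta)\dd\tau$. Finally, $\hat p_0(0;b,z)=e^{\lambda_1b^2/2}\prod_{j\ge2}(1-2z\lambda_j)^{-1/2}$ identifies $p_0(0;\cdot,\cdot)$.\qed

\subsection{Proof of Lemma \ref{lem:edge}(b)}
For real $\tau$ let $\Phi(z)=\E_\Q e^{i\tau U+zR}$. We show that for every $K'>0$ and all large $m$
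\begin{equation}\label{eq:cf}
\Phi(is)=\sum_{k<m}\nu^k\hat p_k(\eps;i\tau,is)+O(n^{-K'}),\qquad|\tau|,|s|\le n^{K'} .
\end{equation}

To see that this suffices, note that we may intersect $E$ with the disc of radius $n^2$. Let $\chi$ be a smooth probability density supported in the unit disc, and let $t=n^{-K-2}$. Convolve the indicators of the inner and outer $t$-parallel sets of $E$ with $t^{-2}\chi(\cdot/t)$. The two resulting functions enclose $\one_E$ and differ from it on a set of area $O(n^2t)=O(n^{-K})$. Their Fourier transforms are bounded by $Cn^4|\hat\chi(t\,\cdot)|$. As the $p_k$ are bounded and $\hat\chi$ decays rapidly, \eqref{eq:cf} with $K'=3K+8$ proves the lemma.

Put $\rho=n^{1/28}$. By \eqref{eq:phat} and \eqref{eq:sigma}, $\hat p_k(\eps;i\tau,is)$ decays faster than any power of $|\tau|+|s|$. So if $|s|>\rho/2$ or $|\tau|>\rho^2$, we only need $\Phi(is)=O(n^{-K'})$. By conjugation we may assume $s\ge0$. We use two elementary facts.

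\emph{An oscillation bound.} Let $\phi$ be a real $C^2$ function. On a fixed interval containing $[-1,1]$, suppose that $\max|\phi'|=M_1>0$ and $\max|\phi''|\le M_1/l$, where $0<l\le1$. Then
\begin{equation}\label{eq:osc}
1-\Big|\int e^{i\phi}\dd\gamma_\eps\Big|^2\ge c\,l^2\min(1,M_1^2l^2).
\end{equation}
Indeed, the left side is the integral of $1-\cos(\phi(y)-\phi(y'))$ against $\gamma_\eps\otimes\gamma_\eps$. There is a subinterval of length $l/2$ on which $M_1/2\le|\phi'|\le M_1$. Restrict both variables to it, bound the density of $\gamma_\eps$ from below, and change variables to $\phi(y),\phi(y')$.

\emph{Passing from real to imaginary $z$.} By Lemma \ref{lem:exp} we can fix $\delta_1\in(0,\theta_2/4)$ with $\E_\Q e^{4\delta_1R}\le C$. Then $\Phi$ is uniformly bounded on the square
\[
\mathcal S=\{z:\delta_1-\rho\le\Re z\le\delta_1,\ 0\le\Im z\le\rho\}.
\]
If a holomorphic function $f$ is $O(1)$ on $\mathcal S$ and $O(e^{-c\rho^2})$ on its lower side, then
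\begin{equation}\label{eq:two}
f(is)=O(e^{-c\rho}),\qquad0\le s\le\rho/2 .
\end{equation}
To see this, let $\Omega(z)=\sin(\pi(\delta_1-\Re z)/\rho)\sinh(\pi(1-\Im z/\rho))/\sinh\pi$. This function is harmonic, is at most $1$ on the lower side, and vanishes on the other sides. The maximum principle gives $\log|f|\le C-c\rho^2\Omega$, and $\Omega(is)\ge c/\rho$.

Cases 1 and 2 below rest on the following identity. Let $b=i\tau$, let $\mu$ be any complex vector with $P\mu=\mu$, and put
\[
\zeta=b\psi+2z\mu,\qquad g=\Xi(\zeta+\sqrt{2z}PG),\qquad\mathcal Y=\sqrt{2z}\langle\mu,G\rangle+z\langle\mu,\mu\rangle .
\]
Then $V(g)-\mathcal Y=\langle\zeta,V\rangle+\sqrt{2z}\langle PV-\mu,G\rangle-z\langle\mu,\mu\rangle$. Integration over $G$ gives
\begin{equation}\label{eq:HS}
\Phi(z)=\E_G\E_\Q e^{V(g)-\mathcal Y}.
\end{equation}
If $z\le\delta_1$ is real and $\mu$ is purely imaginary, it also gives
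\begin{equation}\label{eq:HS2}
\E_G\E_\Q|e^{V(g)-\mathcal Y}|^2\le Ce^{C|z|\|\mu\|^2}.
\end{equation}

\emph{Case 1: $s\le\rho/2$ and $|\tau|\le\rho^2$.} Choose $\mu$ as in \eqref{eq:mu}. Then $P\Sigma\zeta=\mu$ and $\langle\psi,\Sigma\zeta\rangle=b\sigma(z)$, whence
\begin{equation}\label{eq:square}
\mathcal C(g)/2-\mathcal Y=b^2\sigma(z)/2+z\langle G,DG\rangle .
\end{equation}
Let $\widetilde\Phi(z)$ be the right side of \eqref{eq:HS}, restricted to $\{|\Xi PG|_*\le\rho^3\}$. It is even in $\sqrt{2z}$ by the symmetry of $G$, and hence holomorphic in $z$. On this event, for $z\in\mathcal S$, we have $|g|_*\le C\rho^{7/2}=Cn^{1/8}$, so \eqref{eq:mgf2} applies.

By \eqref{eq:sigma}, the real part of \eqref{eq:square} is at most $\delta_1\langle G,DG\rangle$, whose exponential has a bounded fourth moment. After inserting \eqref{eq:mgf2} we can therefore remove the truncation by H\"older's inequality. Uniformly on $\mathcal S$,
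\[
\widetilde\Phi(z)=\sum_{k<m}\nu^ke^{b^2\sigma(z)/2}\,\E_G\big[e^{z\langle G,DG\rangle}\Pi_k(\eps;g)\big]+O(n^{-m/8})=\sum_{k<m}\nu^k\hat p_k(\eps;b,z)+O(n^{-m/8}).
\]
The last equality is a Gaussian change of measure for real $z$, and extends by analyticity. The case $m=1$ shows that $\widetilde\Phi$ is bounded on $\mathcal S$.

On the lower side of $\mathcal S$, the vector $\mu$ is purely imaginary and $|z|\|\mu\|^2\le C\rho^5$. There \eqref{eq:HS2} and the Cauchy--Schwarz inequality give $|\Phi-\widetilde\Phi|\le Ce^{C\rho^5-c\rho^6}$. Now \eqref{eq:two}, applied to $\Phi-\widetilde\Phi$, yields \eqref{eq:cf} for $m\ge8K'$.

\emph{Case 2: $s\le\rho/2$ and $|\tau|>\rho^2$.} By \eqref{eq:two} it suffices to prove $\Phi(z)=O(e^{-c\rho^2})$ on the lower side of $\mathcal S$. Use \eqref{eq:HS} with $\mu=0$. By \eqref{eq:HS2}, the event $|\Xi PG|_*>\rho$ contributes $O(e^{-c\rho^2})$. It remains to bound $\E_\Q e^{i\tau U+V(f)}$ for $f\in\BB$ with $|f|_*\le C\rho^{3/2}$, and we may assume $\int f\dd\gamma_\eps=0$. Lemma \ref{lem:laplace}, with $\alpha=\alpha(g_\eps)$, gives
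\[
|\E_\Q e^{i\tau U+V(f)}|\le Cn\int_{\R^2}\Big|\int e^{i\phi+\nu f}\dd\gamma_\eps\Big|^n\dd\omega,\qquad\phi=\nu\tau\,\Xi\psi+\omega\cdot q .
\]
Let $d=\min(1,|(\nu\tau,\omega)|)$, so that $d\ge\nu\rho^2$. Since $f_1\ne0$, the function $\Xi\psi_1$ is not a polynomial of degree at most two. So on some fixed interval the derivatives of $\Xi\psi,q_1,q_2$ are linearly independent, uniformly for small $\eps$. Then \eqref{eq:osc} with $l=c$ gives $|\int e^{i\phi}\dd\gamma_\eps|\le1-cd^2$. Expand $e^{\nu f}$, and use $\int f\dd\gamma_\eps=0$ and $|e^{i\phi(y)}-1|\le Cd(1+y^2)$. This gives
\[
\Big|\int e^{i\phi+\nu f}\dd\gamma_\eps\Big|\le1-cd^2+Cd\nu\rho^{3/2}+C\nu^2\rho^3\le1-c\rho^4/n .
\]
We use this bound for $n-6$ factors and integrate the other six by Lemma \ref{lem:laplace}(a). The result is $O(ne^{-c\rho^4})$, which suffices.

\emph{Case 3: $s>\rho/2$.} We first pass to independent summands. For $y\in\R^n$ let $U(y)$ and $R(y)$ be $U$ and $R$ with $y$ in place of $Y$, and put
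\[
H(y)=\exp\Big\{i\tau U(y)+isR(y)+\sum_j\big(g_\eps+\alpha(g_\eps)\cdot q\big)(y_j)-nL(g_\eps)\Big\}.
\]
Then $\Phi(is)=\E H(Y)/\E|H(Y)|$, and $c\le\E|H(Y)|\le C$ by Lemma \ref{lem:laplace}(b). On the ball of radius $2\sqrt n$, the exponent has a Lipschitz constant bounded by a power of $n$. With $X=(X_1,\ldots,X_n)$, we have $|X-Y|\le Ct$ on $\{|\mathbf q|\le t\}$ for $t\le1$. So if $t=n^{-K''}$ with $K''$ large, then $|H(X)-H(Y)|\le n^{-K'}|H(Y)|$ on that event. Moreover $Y$ is independent of $\mathbf q$, and $\E\chi(\mathbf q/t)\ge ct^2/n$. Writing $\chi$ as a Fourier integral, we get
\[
|\Phi(is)|\le n^{-K'}+Cnt^{-2}\big|\E[H(X)\chi(\mathbf q/t)]\big|\le n^{-K'}+Cnt^{-2}\sup_{\omega\in\R^2}\big|\E[H(X)e^{i\omega\cdot\mathbf q}]\big| .
\]
It is enough to show that the supremum decays faster than any power of $n$.

The last expectation is the integral of $\exp(i\tau U(y)+isR(y)+i\omega\cdot\sum_jq(y_j))$ against $\gamma_\eps^{\otimes n}$. We use G\"otze's symmetrization \cite{G}. Split the indices into blocks of sizes $n_1=\lfloor n/2\rfloor$ and $n-n_1$, and let $V_1,V_2$ be the sums of $\nu P\xi(y_j)$ over the two blocks. The integrand is $e^{2is\langle V_1,V_2\rangle}$ times two unimodular factors, each depending on one block only. Let $\widetilde V$ be the difference of $V_2$ and an independent copy. The Cauchy--Schwarz inequality gives
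\begin{equation}\label{eq:symm}
\big|\E[H(X)e^{i\omega\cdot\mathbf q}]\big|^2\le\E\Big|\int\exp(2is\nu\,\Xi\widetilde V)\dd\gamma_\eps\Big|^{n_1}.
\end{equation}

We claim that, outside an event whose probability decays faster than any power of $n$,
\begin{equation}\label{eq:good}
\|\widetilde V\|\le\rho^{1/10}\qquad\text{and}\qquad\max_{|y|\le1}|\langle\widetilde V,\xi'(y)\rangle|\ge\rho^{-1/10}.
\end{equation}
The first part follows because all moments of $\|\widetilde V\|$ are bounded, by the Marcinkiewicz--Zygmund inequality in Hilbert space. For the second, fix $N$ and distinct points $t_0,\ldots,t_N\in(0,1)$. By Lemma \ref{lem:xi}(b), the covariance matrix of $(\langle P\xi(\cdot),\xi'(t_j)\rangle)_{j=0}^N$ under $\gamma_\eps$ has rank at least $N$. By continuity its $N$th eigenvalue is bounded below on $[-\eps_0,\eps_0]$. Let $S$ be the projection of $(\langle\widetilde V,\xi'(t_j)\rangle)_{j=0}^N$ onto the span of the first $N$ eigenvectors. The summands have bounded third moments, so $|\E e^{i\omega\cdot S}|\le e^{-c|\omega|^2}$ for $|\omega|\le c\sqrt n$. Esseen's inequality \cite{Es},
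\[
\PP(|S|\le r)\le C_Nr^N\int_{|\omega|\le1/r}|\E e^{i\omega\cdot S}|\dd\omega,
\]
shows that the second part of \eqref{eq:good} fails with probability $O(\rho^{-N/10})$. As $N$ is arbitrary, the claim follows.

On the event \eqref{eq:good}, apply \eqref{eq:osc} on $[-1,1]$ to $\phi=2s\nu\,\Xi\widetilde V$, with $M_1\ge\nu\rho^{9/10}$ and $l=c\rho^{-1/5}$. The right side of \eqref{eq:osc} is at least $c\rho/n$. So the random variable on the right of \eqref{eq:symm} is at most $e^{-c\rho}$ on this event. This completes Case 3 and proves \eqref{eq:cf}.\qed

\end{document}
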